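# Every Local Minimum of Cross-Modality Contrastive Distillation Inherits the Teacher's Nearest-Neighbor Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-modality distillation trains an encoder for one modality from a teacher in another, using unlabeled pairs. Existing guarantees need the two modalities to have similar representations, or assume that a small training loss implies a small downstream loss. We remove both requirements for the softmax distillation loss CMD. Consider any teacher, any pair of modalities, and any local minimizer among unit-norm encoders of dimension $d$, trained at temperature $\tau$ with $n$ candidates per anchor. For all labelings of the target inputs simultaneously, the student's soft nearest-neighbor error exceeds the teacher's by at most $\tau\log(n+1)+2/(\tau d)+4/d$. At $\tau=(d\log n)^{-1/2}$ this is $O(\sqrt{\log n/d})$. At this temperature and all higher ones we prove a matching lower bound for every student, however it is trained. The guarantee extends to every mixture of CMD with the CLIP-type loss CMC that gives CMD positive weight. It fails for CMC alone, and it fails for linear evaluation. We also give a finite-sample version.

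## 1 Introduction

Cross-modality distillation passes knowledge from a modality with abundant data, such as images, to one with little data, such as sketches or depth maps (Gupta et al., 2016). Lin et al. (2024) formulate a label-free version with two losses. The CMD loss makes the student reproduce the teacher's softmax distribution over similar samples. The CMC loss aligns paired features as in CLIP (Radford et al., 2021). They bound the downstream risk by the total variation distance between the similarity distributions of the two modalities.

Their bound leaves the main question unanswered: *does minimizing the distillation loss make the student as useful as the teacher?* It rests on a $\kappa^{-1}$-informative condition, which postulates that the distillation loss controls the downstream loss. It also weakens as the modalities move apart, although distant modalities are an important use of the method. Lin et al. leave a better analysis of CMC, and any analysis of mixtures of the two losses, as open problems.

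We answer the question for nearest-neighbor evaluation. A student may be unable to imitate its teacher, because it sees different inputs and has fewer dimensions. Even so, at a local minimum of the loss its mismatch with the teacher cannot be much to its disadvantage on any classification task. If it were, a small random displacement of the classes would lower the loss.

Our contributions are as follows.

- **A transfer theorem for all tasks.** Every local minimizer, and every approximate global minimizer, nearly matches the teacher's error on all tasks at once (Theorem 3.2). We assume no realizability, spectral gap, margin, or closeness of the modalities. A modality gap enters only when the source carries label information that the target lacks.
- **A matching lower bound.** For $\tau\ge(d\log n)^{-1/2}$ and large $n$, the best worst-case excess error of any student is $\Theta(\min\{1,\tau\log n\})$. Every local minimizer of CMD attains this order (Theorem 3.3).
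- **Finite samples.** Greedy descent on the empirical loss achieves the guarantee over any class of binary tasks of finite VC dimension (Theorem 3.4).
- **The role of the loss and of the readout.** Mixtures inherit the guarantee, but pure CMC can erase a label that both modalities determine. CMD can also destroy linear separability under arbitrarily small noise (Section 4).

## 2 Related Works

**Cross-modality distillation.** Xue et al. (2023) propose that transfer depends on the task-relevant information shared by the modalities. Theorem 3.2 proves a statement of this kind for CMD without a model of the data. Tran et al. (2026) bound the student's error by the teacher's error plus feature-alignment and label-alignment terms. Those terms depend on the student and must be made small separately. Jo and Um (2026) compute the gain from distillation for linear students under squared loss.

**Relational distillation and contrastive learning.** CMD comes from the self-supervised distillation of Fang et al. (2021). The closest guarantee is due to Dong et al. (2023), who build on HaoChen et al. (2021). They study global minimizers of a squared relational loss within one modality. Their error bound involves an eigenvalue of the teacher's graph and a margin assumed of the student. Parulekar et al. (2023) show that InfoNCE minimizers preserve clusters, under assumptions on the augmentations and the function class. Oko et al. (2025) derive approximate sufficiency when the contrastive loss is near its infimum over all score functions, which a low-dimensional student need not approach. Nielsen et al. (2026) study the gap between closeness in KL divergence and linear similarity of representations.

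**Theoretical techniques.** Averaging a second-order optimality condition over random directions is a standard device for low-rank semidefinite programs (Mei et al., 2017; McRae and Boumal, 2024). The principle that an unimprovable loss yields guarantees against many tests appears in Trevisan et al. (2009) and Błasiok et al. (2024). Our upper bound combines these ideas with an entropy estimate for the softmax. Our lower bound adapts compression through VC dimension (Kremer et al., 1999), compression of inner products (Alon and Klartag, 2017), and the noise-stability approach to hashing lower bounds (Motwani et al., 2007). Arvanitakis et al. (2026) prove dimension lower bounds for the different goal of satisfying triplet comparisons.

## 3 Methodology

**Notations.** A pair $(X^{\mathcal A},X^{\mathcal B})$ consists of a source input and a target input, with an arbitrary joint law. Let $\mu$ be the law of $X^{\mathcal B}$. A *batch* consists of $n+1$ independent pairs, with $n\ge2$. Pair $0$ is the anchor and pairs $1,\dots,n$ are the candidates. A *task* is a label $Y$ with finitely many values, jointly distributed with the pair. It is a *target task* if $Y$ is a function of $X^{\mathcal B}$. Logarithms are natural, all maps are measurable, and $C,c$ denote positive absolute constants.

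### 3.1 Framework of Cross-Modality Contrastive Distillation

We follow the three steps of Lin et al. (2024). We normalize features, omit the anchor from its own CMD softmax, and allow the two encoders different temperatures.

**Step 1.** A frozen teacher maps $X_i^{\mathcal A}$ to a unit vector $z_i$ and has temperature $\tau_{\mathcal A}>0$. How it was trained is irrelevant here.

**Step 2.** A student $\phi$ maps $X_i^{\mathcal B}$ to $u_i\in\mathbb S^{d-1}$, with $d\ge2$ and temperature $\tau\in(0,1]$. For $1\le j\le n$ put

$$
p_j=\frac{e^{z_0\cdot z_j/\tau_{\mathcal A}}}{\sum_{k=1}^n e^{z_0\cdot z_k/\tau_{\mathcal A}}},\qquad
q_j=\frac{e^{u_0\cdot u_j/\tau}}{\sum_{k=1}^n e^{u_0\cdot u_k/\tau}} .
$$

The losses on one batch are

$$
\ell_{\rm CMD}=-\sum_{j=1}^n p_j\log q_j,\qquad
\ell_{\rm CMC}=-\log\frac{e^{z_0\cdot u_0/\tau}}{\sum_{j=0}^n e^{z_j\cdot u_0/\tau}}-\log\frac{e^{z_0\cdot u_0/\tau}}{\sum_{j=0}^n e^{z_0\cdot u_j/\tau}} .
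$$

Set $\ell_\alpha=\alpha\ell_{\rm CMC}+(1-\alpha)\ell_{\rm CMD}$ and $\mathcal L_\alpha=\mathbb E\ell_\alpha$. If $\alpha>0$, the teacher's features lie in $\mathbb R^d$. If $\alpha=0$, their dimension is arbitrary.

**Step 3.** Given $n$ labeled examples, classify a new input by drawing a neighbor from the softmax and copying its label (Goldberger et al., 2004). The test errors of the teacher and the student are

$$
\mathrm{Err}_{\mathcal A}(Y)=\mathbb E\sum_j p_j\mathbf 1\{Y_j\ne Y_0\},\qquad
\mathrm{Err}_{\mathcal B}(\phi,Y)=\mathbb E\sum_j q_j\mathbf 1\{Y_j\ne Y_0\}.
$$

The student uses no source data in this step. The deterministic $q$-weighted vote has error at most $2\,\mathrm{Err}_{\mathcal B}$, since it errs only when the true label has weight at most $1/2$.

### 3.2 Theoretical Analysis

Define

$$
\Delta=\tau\log(n+1)+\frac{2}{\tau d}+\frac4d .
$$

For a sign function $\sigma$ on target inputs and a vector $|w|\le1/2$, consider the update

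$$
\phi^{\sigma,w}(x)=\frac{\phi(x)+\sigma(x)w}{|\phi(x)+\sigma(x)w|}.
$$

We begin with an inequality that holds on every batch.

**Lemma 3.1.** *Fix a batch, a student $\phi$, a sign function $\sigma$ and $\alpha\in[0,1]$. Write $\sigma_j=\sigma(X_j^{\mathcal B})$. Let $v$ be uniform on $\{\pm d^{-1/2}\}^d$, let $0<t\le1/4$, and put $s=\sqrt{t\tau}$. Then*

$$
\mathbb E_v\,\ell_\alpha(\phi^{\sigma,sv})-\ell_\alpha(\phi)\le t\Big[\Delta-(1-\alpha)\sum_{j=1}^n(p_j-q_j)\sigma_0\sigma_j\Big]+Ct^2 .
$$

The sum is twice the student's excess error on the labeling $\sigma$. The update therefore gains in proportion to that excess, and it has two main costs. Renormalization shrinks the existing scores, which costs $\tau\log(n+1)$. The direction $v$ interferes with the existing features, which costs $2/(\tau d)$. The proof is in Appendix A.1.

To cover labels that the target does not determine, let $g_i$ be the total variation distance between the laws of $Y_i$ given $(X_i^{\mathcal A},X_i^{\mathcal B})$ and given $X_i^{\mathcal B}$ alone. The *label gap* is

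$$
\gamma(Y)=\mathbb E\Big[g_0+\sum_j p_jg_j\Big].
$$

It does not depend on the student. It vanishes whenever $Y$ is conditionally independent of $X^{\mathcal A}$ given $X^{\mathcal B}$, and in particular for target tasks.

We call $\phi$ a *local minimizer* if it minimizes $\mathcal L_\alpha$ among all students within some positive uniform distance of $\phi$.

**Theorem 3.2 (Transfer for all tasks).** *Let $0\le\alpha<1$ and let $\phi$ be a local minimizer of $\mathcal L_\alpha$. Then*

$$
\mathrm{Err}_{\mathcal B}(\phi,Y)\le\mathrm{Err}_{\mathcal A}(Y)+\gamma(Y)+\frac{\Delta}{1-\alpha}
$$

*for every target task $Y$. If $\mu$ is atomless, the bound holds for every task.*

*The same conclusions hold with $\Delta+C\sqrt\varepsilon$ in place of $\Delta$ for any $\phi$ whose loss no update $\phi^{\sigma,w}$ lowers by more than $\varepsilon$. This includes every $\phi$ with $\mathcal L_\alpha(\phi)\le\inf\mathcal L_\alpha+\varepsilon$.*

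The proof is in Appendix A.2. The bound does not involve the number of classes, the teacher's dimension, or the value of the loss at the minimum. Its constants are small: $\Delta<0.12$ for $n=1024$, $d=4096$ and $\tau=0.01$.

Let $\tau_*=(d\log n)^{-1/2}$. For $\tau_*\le\tau\le1$ we have $\Delta\le8\tau\log n$. At $\tau=\tau_*$, dimension $d=O(\epsilon^{-2}\log n)$ thus gives excess error $\epsilon$ on all target tasks. The next theorem shows that no other way of training the student gives a better order at these temperatures.

**Theorem 3.3 (Lower bound for all students).** *There is an absolute $n_0$ with the following property. Let $n\ge n_0$, $d\ge2$ and $\tau_0\ge0$, and put*

$$
\Lambda=\min\Big\{\log n,\ \log\Big(1+\frac1{\tau_0^2\,d\log n}\Big)\Big\},
$$

*with $\Lambda=\log n$ if $\tau_0=0$. There are a distribution with $X^{\mathcal A}=X^{\mathcal B}$ and a teacher such that every student in $\mathbb S^{d-1}$, at every positive temperature $\tau\ge\tau_0$, has a binary target task $Y$ with*

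$$
\mathrm{Err}_{\mathcal B}(\phi,Y)-\mathrm{Err}_{\mathcal A}(Y)\ge c\min\Big\{1,\sqrt{\frac{\log n}{d\Lambda}}\Big\}.
$$

Since $\log(1+x)\le x$, the right side is at least $c\min\{1,\tau_0\log n\}$. This matches Theorem 3.2 for CMD throughout $\tau_*\le\tau\le1$. Taking $\tau_0=0$ shows that no temperature beats $c/\sqrt d$. Hence, for each fixed $n\ge n_0$, the minimax rate over all students and temperatures is exactly $d^{-1/2}$.

*Proof sketch.* The teacher approximately selects the nearest neighbor in a hypercube of dimension about $\max\{d\Lambda,\log n\}$, and the tasks are the coordinates. A student that matched the teacher on all coordinates could retrieve a planted correlated candidate. But its choice is essentially governed by $O(d\Lambda)$ bits about the anchor, and hypercontractivity shows that this is too few. Details are in Appendix A.3.

Finally we turn to finite data. Let $\mathcal H$ be a countable class of sign functions of VC dimension $V\ge1$. Split $m=(n+1)M$ unlabeled pairs into $M$ batches, and let $\hat{\mathcal L}$ be the average CMD loss over them.

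> **Algorithm 1.** Start from a constant student $\phi$. Let $\mathcal W=\{\pm\sqrt{\tau\Delta/d}\}^d$. While some $(h,w)\in\mathcal H\times\mathcal W$ satisfies $\hat{\mathcal L}(\phi^{h,w})<\hat{\mathcal L}(\phi)-\Delta^2$, replace $\phi$ by $\phi^{h,w}$. Return the final student $\hat\phi$.

**Theorem 3.4 (Finite samples).** *Suppose $\Delta\le1/4$. Algorithm 1 stops after at most $d/8$ updates. With probability at least $1-\delta$, simultaneously for all tasks $Y=h(X^{\mathcal B})$ with $h\in\mathcal H$,*

$$
\mathrm{Err}_{\mathcal B}(\hat\phi,Y)\le\mathrm{Err}_{\mathcal A}(Y)+C\Delta+C\sqrt{\frac{d^2+dV\log m+\log(1/\delta)}{M}} .
$$

The complexity $V$ is paid for entirely with unlabeled pairs. Each downstream task uses only the $n$ labels on which the teacher is evaluated. The proof is in Appendix A.4.

## 4 Examples and Discussion

### 4.1 The CMC loss and interpolation

The condition $\alpha<1$ in Theorem 3.2 is necessary. Let $Y,W,\xi$ be independent uniform signs, and set $X^{\mathcal A}=(Y,W,\xi)$ and $X^{\mathcal B}=(Y,W)$. For $d\ge3$ define the teacher by

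$$
z=\begin{cases}(We_1+\xi e_2)/\sqrt2,&Y=1,\\ (We_1+\xi e_3)/\sqrt2,&Y=-1.\end{cases}
$$

**Proposition 4.1.** *In this example $\mathrm{Err}_{\mathcal A}(Y)\le(7/8)^n+ne^{-1/(2\tau_{\mathcal A})}$. For all $n$ and $\tau$, the unique global minimizer of the population CMC loss is $\phi=We_1$. Its features are independent of $Y$, so every classifier built on them has error $1/2$.*

Now take $\tau_{\mathcal A}=\tau=\tau_*$, and let $n\to\infty$ and $d/\log n\to\infty$. For each fixed $\alpha<1$, Theorem 3.2 shows that the error of every local minimizer tends to $0$. At $\alpha=1$ the minimizer stays at chance. The proof of the proposition is in Appendix B.

The example also shows that transfer does not require imitation. The teacher puts mass $1-o(1)$ on candidates with $\xi_j=\xi_0$. Every student puts expected mass $1/2$ on them, because it cannot see $\xi$. Thus $\mathbb E\,d_{TV}(p,q)\ge1/2-o(1)$ even as the student's error vanishes.

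### 4.2 Linear evaluation

The readout in Step 3 cannot be replaced by a linear head. Let $X^{\mathcal A}$ be uniform on $\{\pm1\}^2$, and let the teacher send the four points to orthonormal vectors. Obtain $X^{\mathcal B}$ by flipping only the first coordinate with probability $\beta$, flipping only the second with probability $\beta$, and otherwise changing nothing. Let $Y$ be the product of the coordinates of $X^{\mathcal B}$. A linear classifier on the teacher's features has error $2\beta$.

**Proposition 4.2.** *Fix $0<\beta\le1/4$. If $n$ is large enough and $\tau,\tau_{\mathcal A}$ are small enough in terms of $\beta$, then for every $d\ge4$ and every global minimizer of $\mathcal L_0$, every affine classifier on its features has error at least $1/4$.*

The proof is in Appendix C. The label is not lost, since Theorem 3.2 still applies to it. It is simply not encoded linearly.

### 4.3 Scope

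Local minimality in Theorem 3.2 refers to the space of encoders. For a fixed architecture, the proof covers those binary target tasks $\sigma$ for which the updates $\phi^{\sigma,w}$ are available local moves. Algorithm 1 uses such an architecture, but it requires a search over $\mathcal H\times\mathcal W$. We claim neither computational efficiency nor an optimal number of pairs. Theorem 3.3 leaves open whether students much colder than $\tau_*$ can remove the factor $\sqrt{\log n}$.

## 5 Conclusion

Every local minimum of CMD nearly matches the teacher's nearest-neighbor accuracy on all labelings of the target inputs, however different the two modalities are. The excess error is controlled by the student's dimension, its temperature and the batch size, and its order is optimal at all temperatures from $(d\log n)^{-1/2}$ upward. The guarantee survives mixing with CMC, but not the removal of the CMD term or a change to linear evaluation.

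## A Detailed Proofs of the Lemmas and Theorems

### A.1 Proof of Lemma 3.1

**A softmax estimate.** Let $\pi$ be a probability vector of length $N$. For a score vector $\mathbf c=(c_j)$, let $r=\mathrm{softmax}(\mathbf c/\tau)$ and $F(\mathbf c)=-\sum_j\pi_j\log r_j$. With $H$ denoting entropy,

$$
r\cdot\mathbf c+\tau H(r)=\tau\log\sum_je^{c_j/\tau}\ge\max_jc_j .
$$

Therefore

$$
(\pi-r)\cdot\mathbf c\le\max_jc_j-r\cdot\mathbf c\le\tau\log N. \tag{1}
$$

For any change $\omega$ of the scores,

$$
F(\mathbf c+\omega)-F(\mathbf c)=\frac{(r-\pi)\cdot\omega}{\tau}+\Psi(\omega/\tau),\qquad
\Psi(x)=\log\sum_jr_je^{x_j}-r\cdot x .
$$

The function $\Psi$ is convex, and $\Psi(x)\le\|x\|_\infty^2/2$ by Hoeffding's lemma.

Suppose that $\omega_j=s\,a_j\cdot v+R_j(v)$, where

$$
|a_j|^2\le\lambda,\qquad |R_j|\le Cs^2,\qquad \mathbb E_vR_j=s^2b_j+O(s^4). \tag{2}
$$

Convexity gives

$$
\Psi(\omega/\tau)\le\tfrac34\Psi\Big(\tfrac{4s}{3\tau}(a_j\cdot v)_j\Big)+\tfrac14\Psi(4R/\tau).
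$$

We have $\mathbb E_ve^{\theta a_j\cdot v}\le e^{\theta^2\lambda/(2d)}$ for all real $\theta$. By Jensen's inequality, the first term therefore has expectation at most $2\lambda t/(3\tau d)$. The second term is at most $Ct^2$. Since $s^4/\tau\le t^2$, we obtain

$$
\mathbb E_vF(\mathbf c+\omega)-F(\mathbf c)\le t\Big[(r-\pi)\cdot b+\frac{2\lambda}{3\tau d}\Big]+Ct^2. \tag{3}
$$

**Expansion of the update.** On $|x|\ge1/2$, the derivatives of $x/|x|$ up to order four have operator norms bounded by absolute constants. For a unit vector $u$ and a sign $\sigma$, with $P_u=I-uu^\top$,

$$
\frac{u+\sigma sv}{|u+\sigma sv|}=u+s\sigma P_uv+s^2\Big[\tfrac12\big(3(u\cdot v)^2-1\big)u-(u\cdot v)v\Big]+O(s^3).
$$

Since $\mathbb Evv^\top=I/d$, the bracket has mean $-\frac12(1-1/d)u$. The cubic Taylor term of any score is odd in $v$, so its mean is zero. Hence all the scores below satisfy (2), and it remains to compute $a_j$ and $b_j$.

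**The CMD term.** Here $\pi=p$, $r=q$ and $c_j=u_0\cdot u_j$. The linear coefficient is $a_j=\sigma_0P_{u_0}u_j+\sigma_jP_{u_j}u_0$, and

$$
|a_j|^2=2(1-c_j^2)(1-\sigma_0\sigma_jc_j)\le 64/27<3 .
$$

Using $\mathrm{tr}(P_{u_0}P_{u_j})=d-2+c_j^2$, we find

$$
b_j=\sigma_0\sigma_j-\Big(1-\frac1d\Big)c_j-\frac{\sigma_0\sigma_j(2-c_j^2)}{d}.
$$

By (1),

$$
(q-p)\cdot b\le-\sum_j(p_j-q_j)\sigma_0\sigma_j+\tau\log n+\frac4d .
$$

Inequality (3) with $\lambda=3$ proves the lemma for $\alpha=0$.

**The CMC term.** Each of its two summands has the form $F$, with $N=n+1$ and $\pi$ concentrated at index $0$. Each score is the inner product of a fixed unit vector with one student vector. So $|a_j|\le1$ and $b_j=-\frac12(1-1/d)c_j$. By (1) and (3), the expected increase of the two summands together is at most

$$
t\Big[\tau\log(n+1)+\frac4{3\tau d}\Big]+Ct^2\le t\Delta+Ct^2 .
$$

Taking the convex combination of the two bounds finishes the proof. ∎

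### A.2 Proof of Theorem 3.2

For a function $f$ from target inputs to $[-1,1]$, put

$$
\Gamma(f)=\mathbb E\sum_j(p_j-q_j)f(X_0^{\mathcal B})f(X_j^{\mathcal B}).
$$

**Sign functions.** Average Lemma 3.1 over the batch. If $\phi$ is a local minimizer, the left side is nonnegative for small $t$, because $\sup|\phi^{\sigma,sv}-\phi|\le2s$. Dividing by $t$ and letting $t\to0$ gives $(1-\alpha)\Gamma(\sigma)\le\Delta$.

In the approximate case we get $(1-\alpha)\Gamma(\sigma)\le\Delta+Ct+\varepsilon/t$. For $0<\varepsilon\le1/16$ choose $t=\sqrt\varepsilon$, and for $\varepsilon=0$ let $t\to0$. For $\varepsilon>1/16$ use $\Gamma\le2$.

In both cases $\Gamma(\sigma)\le\Delta'$ for every sign function $\sigma$, where $\Delta'$ is the last term of the claimed bound.

**Bounded functions.** Suppose $\mu$ is atomless. We can write $\Gamma(f)=\iint k(x,x')f(x)f(x')\,d\mu\,d\mu$ for a kernel with $|k|\le n$. Approximate $k$ within $\epsilon$ in $L^1(\mu\otimes\mu)$ by a kernel that is constant on products of the cells of a finite partition.

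Because $\mu$ is atomless, there is a sign function $\sigma$ with the same integral as $f$ on every cell. The approximating kernel gives $f$ and $\sigma$ the same value, so $\Gamma(f)\le\Gamma(\sigma)+2\epsilon$. Letting $\epsilon\to0$ gives $\Gamma(f)\le\Delta'$.

**Tasks.** Let $\eta_y(x)=\mathbb P(Y=y\mid X^{\mathcal B}=x)$. Draw independent uniform signs $\chi_y$ and set $f=\sum_y\chi_y\eta_y$. Then $|f|\le1$, and for a target task $f$ is a sign function. So $\Gamma(f)\le\Delta'$ under either hypothesis of the theorem. Averaging over $\chi$ yields

$$
\mathbb E\sum_j(p_j-q_j)\langle\eta(X_0^{\mathcal B}),\eta(X_j^{\mathcal B})\rangle\le\Delta'. \tag{4}
$$

The weights $q$ depend only on target inputs, so the part of (4) weighted by $q$ equals $1-\mathrm{Err}_{\mathcal B}(\phi,Y)$.

Let $\zeta_i$ be the law of $Y_i$ given both inputs of pair $i$. Then $1-\mathrm{Err}_{\mathcal A}(Y)=\mathbb E\sum_jp_j\langle\zeta_0,\zeta_j\rangle$. All entries of these vectors lie in $[0,1]$, so

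$$
\big|\langle\zeta_0,\zeta_j\rangle-\langle\eta(X_0^{\mathcal B}),\eta(X_j^{\mathcal B})\rangle\big|\le g_0+g_j .
$$

The part of (4) weighted by $p$ is therefore at least $1-\mathrm{Err}_{\mathcal A}(Y)-\gamma(Y)$. This proves the theorem. ∎

### A.3 Proof of Theorem 3.3

Write $L=\log n$, and let $\nu$ be the uniform law on $\{\pm1\}^D$. Both modalities equal $X\sim\nu$. The dimension $D$ is chosen below. We use three published results.

- **(T1)** In a class of VC dimension $V$, a subfamily whose pairwise symmetric differences have probability more than $\epsilon$ has at most $e(V+1)(2e/\epsilon)^V$ members (Haussler, 1995).
- **(T2)** For a seminorm $\|\cdot\|$ on $\mathbb R^d$ and a standard Gaussian vector $G$, the Euclidean unit ball can be covered by at most $\exp(C(\mathbb E\|G\|)^2/r^2)$ balls of $\|\cdot\|$-radius $r$. This is the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3).
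- **(T3)** For $\rho$-correlated uniform points $X,X'$ of the cube, $\mathbb P(X\in U,X'\in B)\le\nu(U)^{1/(1+\rho^2)}\nu(B)^{1/2}$. This follows from Cauchy–Schwarz and $(1+\rho^2,2)$-hypercontractivity (O'Donnell, 2014, Chapter 9).

**Lemma A.1.** *There is an absolute $C_1$ such that the following holds for every $D$ and every student with $\tau\ge\tau_0$. The cube has a partition $U_1,\dots,U_K$ with $\log K\le C_1d\Lambda$, and there are sets $B_k$ and $R_x$ with $\nu(B_k)\le n^{-1/2}$ and $\nu(R_x)\le n^{-3}$, such that*

$$
x\in U_k,\quad x'\notin B_k\cup R_x\quad\Longrightarrow\quad\mathbb E[q_1\mid X_0=x,X_1=x']\le2n^{-1/4}.
$$

*Proof.* It suffices to find, for each such $x,x'$, a set of measure at least $n^{-1/2}/2$ on which the score $\phi(x)\cdot\phi(\cdot)$ is at least $\phi(x)\cdot\phi(x')-\tau L/4$. Indeed, let $N$ count the candidates $2,\dots,n$ in that set. Then $q_1\le n^{1/4}/(1+N)$, and the binomial law of $N$ gives $\mathbb E(1+N)^{-1}\le2n^{-1/2}$.

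For $a\in\mathbb R^d$ choose a quantile $\theta(a)$ such that

$$
H_a=\{a\cdot\phi>\theta(a)\}\quad\text{and}\quad\bar H_a=\{a\cdot\phi\ge\theta(a)\}
$$

satisfy $\nu(H_a)\le n^{-1/2}\le\nu(\bar H_a)$. We give one construction for each term in the definition of $\Lambda$.

*First construction.* The sets $H_{\phi(x)}$ are preimages of halfspaces, so they form a class of VC dimension at most $d+1$. Take a maximal subfamily $B_1,\dots,B_K$ whose pairwise symmetric differences exceed $n^{-3}$ in measure. By (T1), $\log K\le CdL$.

Assign $x$ to a cell $U_k$ for which $B_k$ is within $n^{-3}$ of $H_{\phi(x)}$, and put $R_x=H_{\phi(x)}\setminus B_k$. If $x'\notin B_k\cup R_x$, then $x'\notin H_{\phi(x)}$, and $\bar H_{\phi(x)}$ is the required set.

*Second construction, for $\tau_0>0$.* Use the seminorm $\|a\|=(\int|a\cdot\phi|^{3L}d\nu)^{1/(3L)}$. Since $|\phi|=1$, Jensen's inequality and the Gaussian moment bound give $\mathbb E\|G\|\le\sqrt{3L}$. Put $r=\tau_0L/(8e)$ and $\lambda=1/(\tau_0^2dL)$.

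By (T2), the Euclidean unit ball has a cover of radius $r$ with $\log K\le Cd\lambda$. If $\lambda>1$, we instead first cover it by $e^{Cd}$ balls of radius $r_0=\sqrt{3L/d}$. By the volume bound, each of these is covered by $(1+2r_0/r)^d$ balls of radius $r$, and $r_0/r=8e\sqrt{3\lambda}$. In both cases we obtain centers $a_1,\dots,a_K$ with $\log K\le Cd\log(1+\lambda)$.

Assign $x$ to a cell $U_k$ with $\|\phi(x)-a_k\|\le r$. Put $B_k=H_{a_k}$ and

$$
R_x=\{x':|(\phi(x)-a_k)\cdot\phi(x')|>\tau_0L/8\}.
$$

Markov's inequality gives $\nu(R_x)\le e^{-3L}=n^{-3}$. A point outside $B_k\cup R_x$ has score at most $\theta(a_k)+\tau_0L/8$. Every point of $\bar H_{a_k}\setminus R_x$ has score at least $\theta(a_k)-\tau_0L/8$, and this set has measure at least $n^{-1/2}/2$. It is the required set. ∎

**The instance.** Let $D=\lceil\max\{16C_1d\Lambda,\ C_0L\}\rceil$, where $C_0$ is a large absolute constant. Put

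$$
S_j=X_0\cdot X_j,\qquad h=\sqrt{2L/D},\qquad S_*=hD=\sqrt{2DL}.
$$

The teacher has features $z=X/\sqrt D$ and temperature $1/D$, so $p_j\propto e^{S_j}$. The $S_j$ are independent sums of $D$ uniform signs. Below, $o(1)$ tends to zero as $n\to\infty$, uniformly in all other parameters.

**The student cannot retrieve a planted neighbor.** Let $\mathbb P_h$ have density $e^{hS_1}/\cosh^Dh$ with respect to the batch law $\mathbb P$. Under $\mathbb P_h$, the points $X_0,X_1$ are $\rho$-correlated with $\rho=\tanh h\le h$. The other candidates remain independent and uniform.

Take the sets from Lemma A.1. By (T3) and concavity,

$$
\sum_k\mathbb P_h(X_0\in U_k,X_1\in B_k)\le n^{-1/4}\sum_k\nu(U_k)^{1/(1+\rho^2)}\le n^{-1/4}K^{\rho^2}\le n^{-1/8}.
$$

The last step uses $\rho^2\le2L/D$ and $D\ge16\log K$.

The density has second moment $(1+\rho^2)^D\le n^2$. By Cauchy–Schwarz, $\mathbb P_h(X_1\in R_{X_0})\le n^{-1/2}$. Together with Lemma A.1, these bounds give $\mathbb E_hq_1\le4n^{-1/8}$.

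On the event $S_1\ge\frac{31}{32}S_*$, we have $d\mathbb P/d\mathbb P_h\le e^{L-31L/16}=n^{-15/16}$. By symmetry among the candidates,

$$
\mathbb E\sum_jq_j\mathbf 1\{S_j\ge\tfrac{31}{32}S_*\}\le n\cdot n^{-15/16}\cdot4n^{-1/8}=4n^{-1/16}.
$$

Hoeffding's inequality also gives

$$
\mathbb E\big(\max_jS_j-S_*\big)_+\le\int_0^\infty ne^{-(S_*+x)^2/(2D)}\,dx\le\frac{D}{S_*}=\frac{S_*}{2L}.
$$

Combining the last two displays, every student satisfies

$$
\mathbb E\sum_jq_jS_j\le\big(\tfrac{31}{32}+o(1)\big)S_*. \tag{5}
$$

**The teacher does better.** Let $\epsilon=1/512$ and $h'=(1-\epsilon)h$. Since $h^2\le2/C_0$, we can choose $C_0$ so that

$$
h\le2\epsilon,\qquad\tanh h'\ge(1-\tfrac32\epsilon)h,\qquad\log\cosh h'\ge(1-\epsilon^2/2)\,h'^2/2 .
$$

Under $\mathbb P_{h'}$, the mean of $S_1$ lies between $(1-\frac32\epsilon)S_*$ and $(1-\epsilon)S_*$. Its variance is at most $D=S_*^2/(2L)$. For large $n$, Chebyshev's inequality therefore places $S_1$ in $[(1-2\epsilon)S_*,S_*]$ with probability at least $1/2$. On that event,

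$$
\frac{d\mathbb P}{d\mathbb P_{h'}}\ge\exp\Big(L(1-\epsilon)^2(1-\epsilon^2/2)-2L(1-\epsilon)\Big)\ge n^{-1+\epsilon^2/2}.
$$

So $\mathbb P(S_1\ge(1-2\epsilon)S_*)\ge n^{-1+\epsilon^2/2}/2$. By independence, $\max_jS_j\ge(1-2\epsilon)S_*$ with probability $1-o(1)$. The negative part of the maximum has mean at most $\mathbb E|S_1|\le\sqrt D=o(1)S_*$.

By (1), $\sum_jp_jS_j\ge\max_jS_j-L$, and $L=hS_*/2\le\epsilon S_*$. For large $n$ it follows that

$$
\mathbb E\sum_jp_jS_j\ge(1-3\epsilon-o(1))S_*\ge\tfrac{63}{64}S_*. \tag{6}
$$

**The tasks.** Consider the $D$ tasks given by the coordinates of $X$. The points $X_0$ and $X_j$ disagree in $(D-S_j)/2$ coordinates. By (5) and (6), for $n\ge n_0$ the average excess error over these tasks is

$$
\frac1{2D}\,\mathbb E\sum_j(p_j-q_j)S_j\ge\frac{S_*}{256D}=\frac1{256}\sqrt{\frac{2L}{D}}\ge c\min\Big\{1,\sqrt{\frac L{d\Lambda}}\Big\}.
$$

At least one coordinate has this much excess error. ∎

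### A.4 Proof of Theorem 3.4

The empirical loss starts at $\log n$ and is nonnegative. The inequality between arithmetic and geometric means gives $\Delta^2\ge8\log(n+1)/d$. So there are at most $\log n/\Delta^2\le d/8$ updates.

For a student $\phi$ and $h\in\mathcal H$, define the function of a batch

$$
G_{\phi,h}=\sum_j(p_j-q_j)h(X_0^{\mathcal B})h(X_j^{\mathcal B})\in[-2,2].
$$

Apply Lemma 3.1 with $\alpha=0$ and $t=\Delta$, and average over the $M$ batches. The vector $sv$ is uniform on $\mathcal W$, so at termination the left side is at least $-\Delta^2$. The empirical mean of $G_{\hat\phi,h}$ is therefore at most $C\Delta$ for every $h\in\mathcal H$.

Now consider all functions $G_{\phi,h}$ in which $\phi$ arises from the initial student by at most $d/8$ updates. Each is specified by at most $d$ members of $\mathcal H$ and at most $d$ members of $\mathcal W$. By Sauer's lemma, these functions have at most $d\,2^{d^2}(2m+1)^{dV}$ distinct restrictions to any $2M$ batches.

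Symmetrization and Hoeffding's inequality then show that, with probability at least $1-\delta$, all their empirical means are within

$$
C\sqrt{\frac{d^2+dV\log m+\log(1/\delta)}{M}}
$$

of their expectations. Finally, $\mathbb EG_{\phi,h}$ is twice the excess error of $\phi$ on the task $h$. ∎

## B Discussion About CMC Loss

**Proof of Proposition 4.1.** The eight teacher vectors have pairwise inner products at most $1/2$. Except with probability $(7/8)^n$, some candidate has the same source input as the anchor. In that case the candidates with other source inputs receive total weight at most $ne^{-1/(2\tau_{\mathcal A})}$. This proves the bound on the teacher's error.

Condition on the target inputs of a batch. The CMC loss is convex in the teacher vectors, and $\mathbb E[z_i\mid X_i^{\mathcal B}]=W_ie_1/\sqrt2$. Put $a_i=u_i\cdot e_1\in[-1,1]$ and $b=1/(\sqrt2\tau)$. Apply Jensen's inequality and average over the choice of anchor. This gives

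$$
\mathcal L_1(\phi)\ge\frac1{n+1}\,\mathbb E\sum_{i=0}^n\Big[\log\sum_je^{b(W_j-W_i)a_i}+\log\sum_je^{bW_i(a_j-a_i)}\Big],
$$

with equality when $\phi=We_1$.

The first logarithm is minimized at $a_i=W_i$. The minimizer is unique whenever both signs of $W$ occur in the batch.

For the second logarithm, let $N_\pm$ count the indices with $W_i=\pm1$. Suppose $N_+>0$, and let $\bar a$ be the mean of $a_i$ over the positive indices. By convexity and $a_j\ge-1$, the sum over the positive indices is at least

$$
N_+\log\big(N_+e^{b\bar a}+N_-e^{-b}\big)-bN_+\bar a\ \ge\ N_+\log\big(N_++N_-e^{-2b}\big).
$$

Equality holds when $a_i=W_i$ for all $i$. The negative indices are treated symmetrically.

Both signs occur with positive probability, whatever the anchor. So $\phi$ is a global minimizer exactly when $\phi\cdot e_1=W$ almost surely. Since $|\phi|=1$, this means $\phi=We_1$. ∎

## C Discussion About Linear Evaluation

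**Proof of Proposition 4.2.** The loss depends on $\phi$ only through the six numbers $\Theta(x,x')=(1-\phi(x)\cdot\phi(x'))/\tau$ with $x\ne x'$. For $d\ge4$ their feasible set is convex and compact, since it corresponds to the positive semidefinite $4\times4$ matrices with unit diagonal.

The loss is strictly convex in these numbers. Indeed, log-sum-exp is strictly convex except under a common shift of its arguments. With positive probability the anchor is $x$ and the candidates include both $x$ and $x'$, and $\Theta(x,x)=0$ is fixed.

The minimizing $\Theta$ is thus unique, and so it is invariant under the symmetries of the square. It takes a value $a$ on edges and a value $b$ on diagonals. The Gram matrix then has eigenvalues

$$
4-\tau(2a+b),\qquad\tau b,\qquad\tau b,\qquad\tau(2a-b),
$$

and the last belongs to the eigenvector $x\mapsto x_1x_2$.

Regard the loss as a convex function of $(a,b)\in\mathbb R^2$. This function does not depend on $\tau$. As $n\to\infty$ and $\tau_{\mathcal A}\to0$, the teacher selects a candidate with the anchor's source input with probability tending to one. Given this event, the two target inputs differ in $0$, $1$ or $2$ coordinates with probabilities

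$$
P_0=(1-2\beta)^2+2\beta^2,\qquad P_1=4\beta(1-2\beta),\qquad P_2=2\beta^2 .
$$

Hence $\mathcal L_0-\log n$ converges pointwise to the strictly convex, coercive function

$$
F(a,b)=aP_1+bP_2+\log\frac{1+2e^{-a}+e^{-b}}4 .
$$

By convexity the convergence is locally uniform, so minimizers over any fixed closed convex set converge as well.

The unconstrained minimizer of $F$ has $e^{-a}=P_1/(2P_0)$ and $e^{-b}=P_2/P_0$. It satisfies $b>2a$, because this is equivalent to $2\beta^2<(1-2\beta)^2$. The minimizer of $F$ over the half-plane $b\le2a$ therefore lies on the line $b=2a$. It has $a>0$, since the derivative of $F(a,2a)$ at zero is $-(1-2\beta)^2<0$.

For large $n$ and small $\tau_{\mathcal A}$, the unconstrained minimizer of $\mathcal L_0$ also has $b>2a$. Its minimizer over the half-plane then lies on $b=2a$, with $a$ positive and bounded in terms of $\beta$. For small $\tau$ this point makes all four eigenvalues nonnegative, so it is the true optimum.

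The last eigenvalue vanishes there, which means

$$
\phi(1,1)+\phi(-1,-1)=\phi(1,-1)+\phi(-1,1).
$$

The two classes have a common midpoint, so no affine classifier is correct on all four points. Each point has probability $1/4$. ∎
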